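# Parameter Synthesis for Strongly Connected Time Marked Graphs: Two Integer Parameters, but Not Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reachability under cost constraints for parametric time Petri nets without conflicts: live, strongly connected marked graphs with closed firing intervals. We bound neither the number of concurrent transitions, nor the length of runs, nor the values of the parameters.

We first show that, for safe nets of this class with three integer or rational parameters, it is undecidable whether some parameter values make a given marking reachable. If the cost rate is a linear function of the marking, with coefficients of both signs, cost-bounded reachability is already undecidable with one parameter.

We then show that three is the exact threshold for reachability with integer parameters. For any number of parameters, we describe reachability by a finite arithmetic formula. With two integer parameters, non-negative discrete costs and a constant non-negative cost rate, this formula gives exact, terminating algorithms for bounded-cost and optimal synthesis. It also gives the optimal cost as a function of the parameters.

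## 1. Introduction

A designer of a timed system often has to choose some durations so that a target is reached at an acceptable cost. Lime, Roux and Seidner [15] formalised this task with parametric cost time Petri nets. They showed that the existence of suitable parameter values is undecidable, and gave synthesis procedures that terminate for bounded integer parameters. Computing the optimal cost as a function of the parameters was left as further work.

Their undecidability proof relies on races: transitions compete for a token, and timing decides the winner. Many cyclic schedules, production lines and asynchronous circuits have no such competition. They are modelled by *marked graphs*, in which each place has one producer and one consumer [3]. In such a net every event eventually occurs, and only its date is uncertain. This makes marked graphs a natural candidate for exact synthesis with unbounded parameters. We determine how many integer parameters they can support.

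**Related work.** Reachability for parametric timed automata is undecidable [1], even with three parametric clocks and one integer parameter [4]. With two parametric clocks it is decidable for one integer parameter [9] and undecidable for two [21]. Other decidability results separate lower-bound from upper-bound parameters [11], or require the parameters to be bounded integers [13, 15]. Optimal costs for time Petri nets without parameters are computed in [6].

For conflict-free systems with numerical delay intervals, the time separation of events is computed in [18, 10]. The two-pass construction in our Lemma 4.1 comes from that work. Symbolic delays are considered in [2, 8]. We know of no published result that locates the decidability threshold in the number of parameters for such cyclic systems.

Bozga, Iosif and Lakhnech [7] observed that a loop count multiplied by a parameter leads to Hilbert's tenth problem. Packing the unknowns of an equation into the digits of one number is classical [12, 17], and a packing by remainders is used in [21]. Replacing arbitrary paths by a bounded number of iterated cycles is a standard technique for counter systems [14]. Here we need a version whose bound is independent of all weights and guard coefficients. Our decision procedure ends with an appeal to one-parametric Presburger arithmetic [5, 16].

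**Our contribution.** Section 2 defines the nets, which are always live and strongly connected, and two cost models. *Uniform* costs have non-negative discrete costs and a constant non-negative rate. *Linear* costs have a rate that is linear in the marking, with coefficients of any sign. For unbounded integer parameters we obtain the following classification.

| Integer parameters | No costs, or uniform costs | Linear costs |
|---|---|---|
| one or two | exact synthesis (Theorem 5.1) | undecidable (Theorem 3.7) |
| three or more | undecidable (Theorem 3.6) | undecidable |

Section 3 proves the negative results, which also hold for rational parameters. Unlike the reduction in [15], they use no conflict, but they do not bound time. Section 4 eliminates the unbounded length of runs, for any number of parameters. Section 5 derives the synthesis algorithms and the optimal cost function, and decides reachability for one rational parameter.

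## 2. Parametric cost time marked graphs

### 2.1. Preliminaries

A *valuation* $v$ gives a non-negative real value to each of finitely many parameters. We write $\|v\|$ for one plus the sum of these values.

A *form* is an affine expression in the parameters with integer coefficients. A *rational form* may have rational coefficients. A form is *positive* if all its coefficients, the constant included, are in $\mathbb N$. We use the same symbol for a form and for its value under the current valuation. Constants called $c$ or $c'$ are computable and do not depend on $v$.

### 2.2. Marked graphs with costs and parameters

**Definition 2.1.** A *parametric cost time marked graph* (pcTMG) consists of:

- a finite strongly connected directed multigraph, whose vertices are the *transitions* and whose arcs are the *places*;
- an initial marking $m_0$ that puts at least one token on every cycle;
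- for each transition $t$, bounds $l_t$ and $u_t$, each a natural number or a parameter, with $u_t=\infty$ also allowed;
- integer discrete costs $\mathrm{cost}(t)$, and an integer cost rate $\mathrm{rate}(m)$ for each marking $m$.

We only consider valuations with $l_t\le u_t$ for all $t$. The semantics is that of [15]. A transition is enabled when all its input places are marked. Its clock restarts when it becomes enabled and when it fires. It may fire once its clock has reached $l_t$, and time cannot take that clock beyond $u_t$. The cost of a run is the sum of its discrete costs plus the integral of the rate.

The number of tokens on a cycle never changes. So the net is bounded, and it is safe if every place lies on a cycle with one token. We assume that each transition has a self-loop place with one token, which does not affect its behaviour.

An *event* $e=(t,k)$, with $k\ge1$, is the $k$-th firing of $t$. We call $k$ its *index* and write $l_e,u_e$ for $l_t,u_t$. Each place $\pi$ from $t'$ to $t$ gives $e$ the *predecessor* $(t',k-m_0(\pi))$. A pair with index at most $0$ stands for the *origin* $\bot$. The predecessor relation is acyclic because every cycle is marked.

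A *schedule* gives a date $\tau(e)$ to every event, with $\tau(\bot)=0$ and
$$l_e\le\tau(e)-\max\{\tau(f): f\text{ is a predecessor of }e\}\le u_e. \tag{1}$$

A *cut* is a finite set $E$ of events that contains every event preceding one of its members. If it contains $x_t$ firings of each $t$, its marking is $m(\pi)=m_0(\pi)+x_{t'}-x_t$ for $\pi$ from $t'$ to $t$. By connectedness, the marking determines the $x_t$ up to a common additive constant. A *frontier event* is an event outside $E$ whose predecessors are all in $E\cup\{\bot\}$.

**Lemma 2.2.** The firing dates of the runs of duration $\theta\ge 0$ that fire exactly $E$ are the restrictions to $E$ of the schedules with $\tau\le\theta$ on $E$ and $\tau\ge\theta$ on all other events.

*Proof.* No transition can disable another one. Hence the clock of $(t,k)$ starts at the date of its last predecessor, and the dates of a run satisfy (1). At the end of the run no clock has passed its upper bound, so each frontier event can be given a date at least $\theta$. The remaining events follow frontier events and can be dated in any way allowed by (1).

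Conversely, fire the events of $E$ by increasing date, breaking ties by precedence, and then wait until $\theta$. ∎

### 2.3. Parametric cost problems

Let $\mathsf{Goal}$ be a finite set of markings. We consider the three problems of [15] and a fourth one.

1. The *existential problem*: given an integer $c_{\max}$, does some valuation allow a run to $\mathsf{Goal}$ of cost at most $c_{\max}$?
2. *Bounded synthesis*: compute all such valuations.
3. *Optimal synthesis*: compute the least cost over all valuations, and the valuations that achieve it.
4. The *optimal cost function*: compute $v\mapsto\mathrm{opt}(v)$, the infimum cost of reaching $\mathsf{Goal}$ under $v$.

Costs are *uniform* if all $\mathrm{cost}(t)$ are in $\mathbb N$ and the rate is a constant $w\in\mathbb N$. This includes plain reachability and minimum-time reachability. Costs are *linear* if $\mathrm{rate}(m)=\sum_\pi w_\pi m(\pi)$ with $w_\pi\in\mathbb Z$.

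## 3. Undecidability results

We write $t\to t'$ for an empty place and $t\Rightarrow t'$ for a place with one token, and we omit the self-loops. In both constructions below, the empty places form an acyclic graph and every place lies on a cycle with one token. The nets are therefore safe, and the self-loops can be ignored in (1).

We allow intervals $[f,f]$, $[0,f]$ and $[f,\infty)$, where $f$ is a positive form. Such a transition abbreviates a chain of transitions joined by empty places, with intervals of the same type whose bounds add up to $f$. The chain lies on a cycle with one token, so it is empty whenever its first transition is enabled. Its delays therefore add up as intended.

### 3.1. Multiplication without conflicts

**Definition 3.1.** A *ladder* has stages $1,\dots,s$. Stage $i$ has a form $\beta_i$ and a finite set of *tests*, each a pair of forms $(\alpha,a)$. A *solution* is a sequence of integers $0\le K_1\le\dots\le K_s$ such that
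$$\alpha K_i\le a+\sum_{j<i}\beta_jK_j\qquad\text{for every test }(\alpha,a)\text{ of every stage }i. \tag{2}$$
Let $\Omega$ be the sum of all the forms $\alpha$ and $\beta_i$, each with its coefficients replaced by their absolute values. A solution is *$c$-short* if $K_s\Omega\le c\|v\|$.

The form $\beta_s$ plays no role, and we take it to be $0$.

**Proposition 3.2.** From finitely many ladders and $c\in\mathbb N$, one can construct a safe pcTMG over the same parameters and a marking $m$ such that, for every valuation:

1. if $m$ is reachable, every ladder has a solution;
2. if every ladder has a $c$-short solution, $m$ is reachable.

All intervals of the net have the shape $[0,x]$ or $[x,\infty)$.

*Proof.* For each ladder put $\nu_i=\Omega+\sum_{j<i}\beta_j$. For a test $\gamma=(\alpha,a)$ of stage $i$, put $\lambda_\gamma=\nu_i-\alpha$. These forms take values in $[0,2\Omega]$. With $K_0=0$, let
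$$Y_i=\sum_{j\le i}\nu_j(K_j-K_{j-1})=\nu_iK_i-\sum_{j<i}\beta_jK_j,\qquad Y_0=0.$$
Then (2) is equivalent to
$$Y_i-\lambda_\gamma K_i\le a. \tag{3}$$

Choose an integer $M\ge\max(1,4c)$ that is at least twice the absolute value of every coefficient of every $\Omega$ and every $a$. Let $H=M\|v\|$ and $\Pi=(S+2)H$, where $S$ is the largest number of stages.

*The net.* One transition $z$, with interval $[0,0]$, is shared by all ladders. Each ladder contributes the cycle
$$z\to g_s\to b_s\to g_{s-1}\to\dots\to b_1\to g_0\to b_0\Rightarrow z.$$
For each stage $i\ge1$ and each test $\gamma=(\alpha,a)$ of that stage, it also contributes
$$b_i\to d_i\Rightarrow b_i,\qquad g_i\to b_\gamma\to o_\gamma\Rightarrow z,\qquad b_\gamma\to d_\gamma\Rightarrow b_\gamma.$$
The intervals are as follows. All their finite bounds are positive forms.

| $g_s$ | $g_i$, $i<s$ | $b_i$, $b_\gamma$ | $d_i$ | $d_\gamma$ | $o_\gamma$ |
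|---|---|---|---|---|---|
| $[0,\infty)$ | $[0,H]$ | $[0,0]$ | $[0,\Pi-\nu_i]$ | $[\Pi-\lambda_\gamma,\infty)$ | $[iH-a,\infty)$ |

The net works in rounds. If $g_i$ fires late in one round, $b_i$ can remain late afterwards, by an amount that shrinks by $\nu_i$ per round. This is how a number of rounds gets multiplied by a form.

For $n\ge1$, let $E_n$ be the cut in which the transitions $b_0$ and $d_\gamma$ have fired $n-1$ times and all others $n$ times. Let $m$ be its marking. The $E_n$ are exactly the cuts with marking $m$. We write $t(k)$ for $\tau(t,k)$.

*Item 1.* Take a run of duration $\theta$ that fires $E_n$, and fix a ladder. We have $\theta\le b_0(n)=g_0(n)$. For $i\ge1$ we have $b_i(1)=g_i(1)$ and, for $k>1$,
$$b_i(k)\le\max\big(g_i(k),\ b_i(k-1)+\Pi-\nu_i\big).$$
Starting from $k_0=n$, we can thus choose $1\le k_i\le k_{i-1}$ such that
$$g_{i-1}(k_{i-1})\le b_i(k_{i-1})+H\le g_i(k_i)+(k_{i-1}-k_i)(\Pi-\nu_i)+H.$$
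Put $K_i=n-k_i$. Summing these inequalities gives
$$\theta\le g_i(k_i)+K_i\Pi+iH-Y_i.$$
For a test $\gamma$ of stage $i$, the lower bounds give
$$\theta\ge o_\gamma(n)\ge g_i(k_i)+K_i(\Pi-\lambda_\gamma)+iH-a.$$
Together they yield (3).

*Item 2.* Take $c$-short solutions, so that $0\le Y_i\le2\Omega K_s\le H/2$. Choose $n$ larger than every $K_s$, and put $k_i=n-K_i$ and $\theta=n\Pi$. For $g_i$, $b_i$ and the $b_\gamma$ of stage $i$, define the *lateness* in round $k$ as the date of the $k$-th firing minus $k\Pi-iH$.

Give $g_i$ lateness $Y_i$ in round $k_i$ and lateness $-H/2$ in the other rounds. Let $d_i$, $d_\gamma$ and $o_\gamma$ take exactly $\Pi-\nu_i$, $\Pi-\lambda_\gamma$ and $iH-a$ time units, except that the $n$-th firing of $d_i$ is immediate.

The lateness of $b_i$ is then $-H/2$ before round $k_i$, and
$$\max\big(-H/2,\ Y_i-(k-k_i)\nu_i\big)$$
in round $k\ge k_i$. The same holds for $b_\gamma$, with $\lambda_\gamma$ in place of $\nu_i$. All these values lie in $[-H/2,H/2]$.

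In round $k_{i-1}$ the lateness of $b_i$ is $Y_{i-1}$, so the delay of $g_{i-1}$ is exactly $H$. In any other round that delay is $H/2$ minus the lateness of $b_i$, which lies in $[0,H]$. The delay of $g_s$ is non-negative, because $|a|\le H/2$ gives
$$z(k+1)\le k\Pi+H\le g_s(k+1)\qquad(0\le k<n).$$

Finally, $g_0(n)=\theta$. By (3), the lateness of $b_\gamma$ in round $n$ is at most $a$, so $o_\gamma(n)\le\theta$. All events of $E_n$ therefore occur by date $\theta$. The frontier events are the $(b_0,n)$, which are due at $\theta$, and those of the $d_\gamma$, which have no upper bound. Lemma 2.2 gives the run. ∎

**Example 3.3.** An equation in the first stage is a pair of tests. Consider the one-stage ladder $K=p$, $pK=q$. Its solutions are $2$-short. So there is a safe marked graph in which a given marking is reachable exactly when $p\in\mathbb N$ and $q=p^2$.

### 3.2. Three parameters

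With one parameter per unknown, ladders like this one express any Diophantine equation. To use only three parameters $p,q,r$, we store the unknowns in the base-$p$ digits of $q$, and their products in the digits of $r=q^2$.

There are two obstacles to reading digits. The $K_i$ must increase, and (2) bounds the accumulated sum from one side only. The next two lemmas remove them in turn.

A valuation is *regular* if $p$ and $q$ are integers, $p\ge2$, $r=q^2$, and $p-1$ divides $r$. A *program* is a finite sequence of instructions on a register $V$, initially $0$. An instruction either adds a form to $V$, or is a *division*
$$V\leftarrow V+\beta\lfloor V/\alpha\rfloor,\qquad(\alpha,\beta)\in\{(p,1),\ (p,p),\ (1,2p-1)\}.$$
The program *accepts* if $V\ge0$ at the end.

**Lemma 3.4.** From a program and $c\in\mathbb N$, one can compute a ladder and a constant $c'$ such that, for every regular valuation:

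1. if the ladder has a solution, the program accepts;
2. if the program accepts and $|V|\le cr$ throughout, the ladder has a $c'$-short solution.

*Proof.* Let $(\alpha_i,\beta_i)$, for $1\le i<s$, be the divisions, and let $a_i$ be the sum of the forms added before the $i$-th division. Let $a_s=a_{s+1}$ be the sum of all added forms. Put $(\alpha_s,\beta_s)=(1,p-2)$ and $\alpha_{s+1}=0$. Consider the system
$$\alpha_ik_i\le a_i+\sum_{1\le j<i}\beta_jk_j\qquad(1\le i\le s+1) \tag{4}$$
in integers $k_i$, with no condition on their signs or their order.

If the program accepts, its quotients together with $k_s=k_{s+1}=0$ solve (4). Conversely, in any solution each $k_i$ with $i<s$ is at most the $i$-th quotient, by induction. So the right-hand side $W$ of the $s$-th inequality is at most the final value of $V$. The last two inequalities give $0\le W+(p-2)k_s\le(p-1)W$, and the program accepts.

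We now shift the unknowns to make them increase. Let $J=r/(p-1)$, $\beta_0=2$, $K_0=cJ$ and $K_i=k_i+2^icJ$. Then (4) becomes
$$\alpha_iK_i\le a_i+cJ\varphi_i+\sum_{0\le j<i}\beta_jK_j,\qquad\text{where }\ \varphi_i=2^i\alpha_i-\sum_{0\le j<i}2^j\beta_j.$$
Each $\varphi_i$ is a form in $p$ alone. At $p=1$, every division has $\alpha=\beta=1$, and $\beta_s=-1$. Hence every $\varphi_i$ vanishes at $p=1$. So $J\varphi_i$ is a fixed integer multiple of $r$, and is a form. These inequalities, preceded by a stage that tests $(p-1)K_0=cr$, make up the ladder. Item 1 follows.

For item 2, every quotient has absolute value at most $cJ$. For $\alpha=p$ this follows from $|V|\le cr$, and for $\alpha=1$ from the same bound on the result $2pV$. Thus $0\le K_0\le K_1\le\dots\le K_{s+1}=2^{s+1}cJ$. Since $\Omega$ is a form in $p$ alone, $K_{s+1}\Omega\le c'r$ for a computable $c'$. ∎

Write $\langle y\rangle$ for the distance from $y$ to the nearest integer. For a positive integer $N$, we have $\langle Ny\rangle\le N\langle y\rangle$, with equality whenever $N\langle y\rangle\le1/2$.

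**Lemma 3.5.** Let $x$ be a form, $C\in\mathbb Z[X]$ and $d,k\ge1$. Put $z=C(p)x/p^d$. One can compute finitely many programs and constants $p_0,c$ such that, for every integer valuation with $p\ge p_0$:

1. if all the programs accept, then $\langle z\rangle\le p^{-k}/2$;
2. if $\langle z\rangle\le p^{-k-1}$, then they all accept, with $|V|\le c(|x|+p^d)$ throughout.

We call these programs the *check of $z$ at precision $k$*.

*Proof.* Let $\kappa=2^d$ and $p_0=4\kappa^2$. For $G\in\mathbb Z[X]$ and $y=G(p)x/p^d$, we first build a program that accepts if $\langle y\rangle\le1/p$, and only if $\langle y\rangle\le\kappa/p$.

Dropping the terms of $G$ of degree at least $d$ does not change $\langle y\rangle$. We then have $py=xf(1/p)$, where $f$ is an integer polynomial of degree less than $d$. The program has three parts.

- Expand $f(1/p)$ as an integer polynomial in $1+1/p$. Evaluate $xf(1/p)$ by Horner's rule, using the division $(p,1)$ to multiply by $1+1/p$. Each of the $d-1$ multiplications rounds down by less than $1$, so the total loss is less than $2^{d-1}$. Add $\kappa$. Now $V=py+\eta$ with $1\le\eta\le\kappa$.
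- Let $\rho=V\bmod p$, and apply the division $(p,p)$. The new value is $2V-\rho=2xf(1/p)+(2\eta-\rho)$.
- Suppose that $V=xg(1/p)+\delta$ for an integer polynomial $g$. Subtract $g(0)x$ and apply the division $(1,2p-1)$. This replaces $g$ by $2(g-g(0))/X$ and $\delta$ by $2p\delta$. Do this $d$ times, starting from $g=2f$.

The final value is $(2p)^d(2\eta-\rho)$, so the program accepts exactly when $\rho\le2\eta$. In that case the register stays within the bound of item 2. Moreover $py\equiv\rho-\eta\pmod p$ and $|\rho-\eta|\le\kappa$, so $\langle y\rangle\le\kappa/p$. Conversely, suppose that $\langle y\rangle\le1/p$. Then $py+\eta$ is congruent modulo $p$ to an integer in $[\eta-1,\eta+1]\subseteq[0,2\eta]$, and so $\rho\le2\eta$.

Now take these programs for $G=X^jC$ and $G=2\kappa X^jC$, with $0\le j<k$. Item 2 holds because $2\kappa p^{j}p^{-k-1}\le1/p$.

If all the programs accept, then $2\kappa\langle p^jz\rangle\le2\kappa^2/p\le1/2$, and hence
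$$2\kappa\langle p^jz\rangle=\langle2\kappa p^jz\rangle\le\kappa/p.$$
Thus $p\langle p^jz\rangle\le1/2$, and $\langle p^{j+1}z\rangle=p\langle p^jz\rangle$ for every $j<k$. We conclude that $p^k\langle z\rangle=\langle p^kz\rangle\le1/2$. ∎

**Theorem 3.6.** The existential problem is undecidable for safe pcTMGs with three parameters, zero costs and one goal marking. This holds for integer, rational and real valuations alike.

*Proof.* The solvability of polynomial equations over $\mathbb Z$ is undecidable [17]. Name the intermediate results, homogenise with a new unknown $y_0$, and double the equations. This gives the following undecidable problem. Given finitely many quadratic forms $Q(y)=\sum_{0\le i,j\le N}c_{ij}y_iy_j$ with symmetric integer matrices, do they have a common integer zero with $y_0=1$?

Put $e_i=6(2^i-1)$ and $D=2e_N$, so that $e_{N+1}=D+6$. Define
$$S_y(X)=\sum_{i=0}^Ny_iX^{e_i},\qquad C_Q(X)=\sum_{i\le j}c_{ij}X^{D-e_i-e_j}.$$
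The sum $e_i+e_j$ determines $\{i,j\}$. So the coefficient of $X^D$ in $C_QS_y^2$ is $Q(y)$. All exponents in this product are multiples of $6$.

Suppose that $|y_i|\le p^2$ for all $i$ and that $q\equiv S_y(p)\pmod{p^{D+6}}$. The coefficients of $C_QS_y^2$ are then $O(p^4)$. So, above a computable threshold on $p$,
$$C_Q(p)q^2\equiv Q(y)p^D+\varepsilon\pmod{p^{D+6}},\qquad|Q(y)|\le p^5,\quad|\varepsilon|\le p^{D-1}.$$
It follows that
$$\big\langle C_Q(p)q^2/p^{D+6}\big\rangle\ \text{ is }\ \begin{cases}\text{at most }p^{-7}&\text{if }Q(y)=0,\\ \text{greater than }p^{-6}/2&\text{otherwise.}\end{cases} \tag{5}$$

We use the following checks:

- (a) $(q-1)/p^6$ at precision $6$;
- (b) $q/p^{e_{i+1}}$ at precision $e_{i+1}-e_i-2$, for $1\le i\le N$;
- (c) $C_Q(p)r/p^{D+6}$ at precision $6$, for each $Q$.

Let $p_0\ge2$ exceed the thresholds of these checks and that of (5), and let $c$ be the largest of their constants. Turn each program into a ladder by Lemma 3.4, with constant $2c$. Add the three one-stage ladders
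$$\{K=p-p_0\},\qquad\{K=q,\ qK=r\},\qquad\{(p-1)K=r\}.$$
These three have solutions exactly when the valuation is regular and $p\ge p_0$, and the solutions are then $6$-short. Apply Proposition 3.2 to all the ladders, with the largest of the shortness constants.

Suppose that the marking is reachable under some real valuation. Then that valuation is regular, $p\ge p_0$, and all programs accept. By (a), $q$ is congruent to $\rho_0=1$ modulo $p^{e_1}$. By (b), $q$ is congruent modulo $p^{e_{i+1}}$ to some $\rho_i$ with $|\rho_i|\le p^{e_i+2}/2$. Put $y_0=1$ and $y_i=(\rho_i-\rho_{i-1})/p^{e_i}$. These are integers with $|y_i|\le p^2$, and $q\equiv\rho_N=S_y(p)\pmod{p^{D+6}}$. By (c) and (5), every $Q(y)$ is zero.

Conversely, let $y$ be a common zero with $y_0=1$. Take an integer $p\ge\max(p_0,\sum_i|y_i|)$. Let $q=S_y(p)+y_*p^{D+6}$, with $y_*\in\{1,\dots,p-1\}$ chosen so that $p-1$ divides $q$, and let $r=q^2$. This valuation is regular, and $r\ge\max(q,p^{D+6})$.

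The hypothesis of Lemma 3.5(2) holds for every check. For (a) it holds because $y_0=1$, for (b) because $|\sum_{j\le i}y_jp^{e_j}|\le p^{e_i+1}$, and for (c) by (5). So all programs accept with $|V|\le2cr$. All ladders then have short solutions, and the marking is reachable. ∎

### 3.3. One parameter and linear costs

**Theorem 3.7.** The existential problem is undecidable for safe pcTMGs with one parameter, no discrete costs, and a linear cost rate with coefficients of both signs. This holds for integer, rational and real valuations alike.

*Proof.* Take a two-counter machine with states $0,\dots,N$, where $N\ge1$. It starts in state $0$ with zero counters and halts in state $N$. Whether it halts is undecidable [19].

A configuration is a triple $y=(y_0,y_1,y_2)$, where $y_0$ is the state. A *term* is a natural number, or a variable plus a natural number. The step relation is a disjunction of clauses $R_j(y,y')$, each a conjunction of inequalities $\mu\le\mu'$ between terms. For instance, a decrement contains the two inequalities of $y_1'+1=y_1$. If $y$ is a configuration and $y'$ is a non-negative real triple, some $R_j$ holds exactly when $y'$ is a successor of $y$.

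With new variables $\sigma_j\ge0$, define
$$\Phi=\min_j\sigma_j+\sum_j\ \sum_{(\mu\le\mu')\in R_j}\big(\max(\mu,\mu',\sigma_j)-\max(\mu',\sigma_j)\big).$$
Every summand is non-negative. If $\Phi=0$, then some $\sigma_j$ is $0$ and $R_j$ holds. If $R_j$ holds, we obtain $\Phi=0$ by taking $\sigma_j=0$ and the other $\sigma_{j'}$ large. By inclusion–exclusion, a minimum is an integer combination of maxima. So
$$\Phi+y_0-y_0'=\sum_Sw_S\max S$$
for finitely many non-empty finite sets $S$ of terms and integers $w_S$.

Let $p$ be the parameter. Let $B\ge N$ bound the constants in the terms, and put $G=p+B$. The net has the following parts.

- The places $z\to d\Rightarrow z$ and $z\to g$, where $z$, $d$ and $g$ have exact delays $0$, $3G$ and $G$.
- For $i=0,1,2$, the places $z\to b_i\to b_i'\to d_i\Rightarrow b_i$ and $g\to b_i'$. Here $b_i$ and $d_i$ have exact delays $0$ and $2G$. The interval of $b_0'$ is $[0,N]$, and that of $b_1'$ and $b_2'$ is $[0,p]$.
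- For each term $\mu$, a transition $t_\mu$ fed by one empty place. For $y_i+a$ it follows $b_i$ with exact delay $G+a$. For $y_i'+a$ it follows $b_i'$ with exact delay $a$. For a constant $a$ it follows $g$ with exact delay $a$. For $\sigma_j$ it follows $g$ with interval $[0,p]$.
- For each $S$, a transition $t_S$ with interval $[0,0]$, places $t_\mu\to t_S$ for $\mu\in S$, and an empty place $\pi_S$ from $g$ to $t_S$.
- A place $t\Rightarrow z$ for every transition $t$ other than $z$, $d$ and the $d_i$.

The cost rate is $\sum_Sw_Sm(\pi_S)$. The goal markings are the safe markings in which all the $\pi_S$ are empty.

We claim that round $k$ starts with $z$ at date $3G(k-1)$, and proceeds as follows, with dates measured from its start. The transition $b_i$ fires at a date $y_i\le G$. This date is $0$ in the first round and equals the previous $y_i'$ afterwards. The transition $b_i'$ fires at $G+y_i'$, where $y_i'$ is freely chosen in its interval. Each $t_\mu$ fires at $G+\mu$, the $\sigma_j$ being freely chosen in $[0,p]$. Each $t_S$ fires at $G+\max S\le3G$. So the next round starts at $3G$, and $d_i$ fires at $3G+y_i'$. The claim follows by induction.

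In each round, $\pi_S$ is marked for $\max S$ time units. A run that ends in a goal marking has fired $g$ and every $t_S$ the same number $n$ of times. Its cost is $0$ if $n=0$. Otherwise its cost is the sum of the $n$ values of $\Phi$, minus the last $y_0'$. Since $y_0'\le N$, this is at most $-N$ exactly when all the values of $\Phi$ vanish and the last $y_0'$ is $N$.

Such a run describes a halting computation. Conversely, a halting computation gives such a run for every large enough $p$. ∎

## 4. A symbolic description of reachability

In this section the number of parameters is arbitrary and their values are real. We show that short products, like those in Proposition 3.2, account for all the non-linear behaviour of reachability.

### 4.1. Witnesses

Fix a valuation and a cut $E$. A *chain* is a sequence in which each element is a predecessor of the next. For $e\in E\cup\{\bot\}$, let $L(e)$ be the largest sum of lower bounds along a chain that starts at $e$ and continues in $E$, not counting $e$ itself.

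Let $d$ exceed the number of tokens in $m_0$. By strong connectedness and the self-loops, $(t,k)$ precedes $(t',k')$ whenever $k'\ge k+d$. Put $\Delta=2d\sum_tl_t$.

A *witness* for a frontier event $e_0$ is a sequence $e_0,e_1,\dots,e_j$, with $j\ge1$, in which each $e_{i+1}$ is a predecessor of $e_i$. With $U_i=u_{e_0}+\dots+u_{e_{i-1}}$, it must satisfy two conditions:

- $U_i\ge L(e_i)$ for $1\le i\le j$;
- $e_j=\bot$, or $U_j\ge L(e_j)+\Delta$.

**Lemma 4.1.** Some run fires exactly $E$ if and only if every frontier event has a witness. The least duration of such a run is then $L(\bot)$.

*Proof.* Take a run of duration $\theta$ and a schedule given by Lemma 2.2. We have $\tau(e)+L(e)\le\theta$ on $E\cup\{\bot\}$, so $\theta\ge L(\bot)$. From a frontier event $e_0$, follow latest predecessors down to $\bot$. Along this sequence $\theta\le\tau(e_0)\le\tau(e_i)+U_i$, so it is a witness.

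Conversely, put $\theta=L(\bot)$ and $\tau(\bot)=0$. Define $\tau$ on $E$ by
$$\tau(e)=\min\Big(\theta-L(e),\ \max_f\tau(f)+u_e\Big),$$
where $f$ ranges over the predecessors of $e$. For each such $f$ we have $\tau(f)\le\theta-L(f)\le\theta-L(e)-l_e$. Hence (1) holds on $E$, and $\tau\le\theta$ there.

We claim that $\theta\le\tau(e)+\Delta+L(e)$ for each $e=(t,k)\in E$. Take a chain that realises $L(\bot)$; indices do not decrease along it. Its events of index at most $k-d$ precede $e$, and contribute at most $\tau(e)$. Those of index at least $k+d$ follow $e$, and contribute at most $L(e)$. The others contribute at most $\Delta$. This proves the claim.

For a witness we therefore have $\tau(e_j)\ge\theta-U_j$, whichever way it ends. The definition of $\tau$ then gives $\tau(e_i)\ge\theta-U_i$ for $i=j-1,\dots,1$. Thus $\tau(e_1)+u_{e_0}\ge\theta$, and $e_0$ can be given a date at least $\theta$. Extend $\tau$ to a schedule and apply Lemma 2.2. ∎

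### 4.2. Flattening guarded paths

A *guarded graph* is a finite directed multigraph whose arcs have a *length* in $\mathbb N$ and a real *weight*, and whose cycles have positive length. Each vertex carries finitely many *guards* $Y\ge a+\lambda K$, with $a$ and $\lambda$ real.

Starting from given values $(K,Y)$, a path adds the lengths of its arcs to $K$ and their weights to $Y$. It is *valid* if the guards hold at every vertex it visits. Increasing $Y$ preserves validity.

A path is *$B$-flat* if it can be written $\sigma_0C_1^{n_1}\sigma_1\cdots C_h^{n_h}\sigma_h$, where the $C_i$ are closed paths, and the $\sigma_i$ and $C_i$ have at most $B$ arcs in total.

**Lemma 4.2.** From the graph, its lengths and the number of guards, one can compute $B$ with the following property. For all weights, guard coefficients and starting values, every valid path can be replaced by a valid $B$-flat path with the same ends, the same length and at least the same weight.

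*Proof.* The *slope* of a non-empty closed path is its weight divided by its length. List the slopes of the simple cycles and the coefficients $\lambda$ of the guards as $\nu_1<\dots<\nu_R$, and let $\nu_0=\nu_1-1$. The data of the statement give a bound on $R$. Every closed path decomposes into simple cycles, so its slope lies in $[\nu_1,\nu_R]$.

The *rank* of a path is the least $\rho$ such that all its non-empty closed factors have slope at most $\nu_\rho$. We find a bound $B_\rho$ for paths of rank at most $\rho$ by induction. A path of rank $0$ repeats no vertex, so the number of vertices will do for $B_0$.

Let $\rho\ge1$, $\mu=\nu_{\rho-1}$ and $\nu=\nu_\rho$. For real $\xi$, write $\phi_\xi=Y-\xi K$ at a position of a path, and also write $\phi_\xi$ for the change in this quantity along a factor. Every closed factor of our path has $\phi_\nu\le0$.

*Blocks.* Repeatedly cut off the shortest prefix that contains a closed factor of slope greater than $\mu$. This splits the path into *blocks* and a remainder. The remainder has rank less than $\rho$, and so does each block without its last arc.

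In a block, let $\omega$ be the shortest closed suffix of slope greater than $\mu$. All its proper closed factors have $\phi_\mu\le0$. In particular, it does not return to its first vertex before its end. By erasing loops, we can write
$$\omega=e_1\omega_1e_2\cdots\omega_{j-1}e_j,$$
where $C=e_1\cdots e_j$ is a simple cycle and the $\omega_i$ are closed and possibly empty. Then $\phi_\mu(C)\ge\phi_\mu(\omega)>0$. The slope of $C$ is in our list, so it is at least $\nu$, and $\phi_\nu(C)\ge0$.

The *colour* of the block consists of the arc sequence $C$ and the value of $K$ at the end of the block, taken modulo the length of $C$. There is a computable bound $\chi$ on the number of colours.

*Replacement.* Suppose that blocks $A$, $A'$, $A''$ occur in this order and have the same colour. Replace the part of the path from the end of $A$ to the end of $A'$ by the power of $C$ of the same length. The old part has $\phi_\nu\le0$ and the new part has $\phi_\nu\ge0$. So the weight does not decrease, and the rest of the path stays valid.

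Let $P$ be a new position, just after $e_i$ in a copy of $C$. Consider a guard at $P$, with coefficient $\lambda$. Since $\lambda$ is in our list, there are two cases.

- Suppose that $\lambda\le\mu$. Let $P^-$ be the position just after $e_i$ in the suffix $\omega$ of $A$. The new path from $P^-$ to $P$ consists of at least one full turn of $C$ and some of the $\omega_{i'}$. Along it, $\phi_\mu$ increases by at least $\phi_\mu(\omega)>0$. As $K$ does not decrease and $\phi_\lambda=\phi_\mu+(\mu-\lambda)K$, we get $\phi_\lambda(P)\ge\phi_\lambda(P^-)$.
- Suppose that $\lambda\ge\nu$. Let $P^+$ be the position of the old path just after $e_i$ in the corresponding suffix of $A''$. The old path from the end of $A$ to $P^+$ consists of $e_1,\dots,e_i$ and closed factors. Hence $\phi_\nu(P)\ge\phi_\nu(P^+)$. As $K$ is no larger at $P$ than at $P^+$, and $\phi_\lambda=\phi_\nu-(\lambda-\nu)K$, we get $\phi_\lambda(P)\ge\phi_\lambda(P^+)$.

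The positions $P^-$ and $P^+$ are at the same vertex as $P$ and satisfy the guard. So $P$ satisfies it too.

*Counting.* Scan the blocks from left to right. If at least two later blocks have the colour of the current one, apply the replacement with the last two of them as $A'$ and $A''$. Continue with the next surviving block. The part still to be scanned is a valid suffix of the original path, so the argument applies again.

At most two blocks of each colour survive. Apply the induction hypothesis to the remainder and to each surviving block without its last arc. We may take $B_\rho=(2\chi+1)(B_{\rho-1}+1+B_0)$. ∎

### 4.3. The reachability formula

Fix a marking $m$. By solving the marking equation we can decide whether it is the marking of some cut; if not, it is unreachable. If it is, its cuts are $E_0\subset E_1\subset\cdots$, with firing counts $x_t=x_t^0+n$ in $E_n$.

The *depth* of $(t,k)$ in $E_n$ is $K=x_t-k$. The frontier events are those of depth $-1$ whose transition is enabled in $m$. Passing to the predecessor through a place $\pi$ from $t'$ to $t$ adds $m(\pi)$ to the depth. That predecessor is $\bot$ exactly when the new depth is at least $x_{t'}$.

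Give a place $\pi$ into $t$ the length $m(\pi)$ and the weight $l_t$. For an event of $t$ at depth $K\ge0$, the value of $L$ is the largest weight $\ell_t(K)$ of a path from $t$ of length at most $K$. This does not depend on $n$. The value of $L(\bot)$ for $E_n$ is
$$\theta_n=\max\big(\{0\}\cup\{l_t+\ell_t(x_t-1):x_t\ge1\}\big). \tag{6}$$
Let $\lambda^*$ be the largest slope of a simple cycle of the net.

For $N\ge1$, the *$N$-classes* are the singletons $\{K\}$ with $0\le K<N$, and the residue classes modulo $N$ of the integers $K\ge N$. The next lemma is a parametric version of a familiar fact about max-plus matrix powers [20].

**Lemma 4.3.** One can compute $N$ and, for each $t$ and each $N$-class, finitely many pairs $(a,\lambda)$ of rational forms such that
$$\ell_t(K)=\max_{(a,\lambda)}(a+\lambda K)$$
on that class, for all valuations. Moreover, $\lambda\le\lambda^*$ for each pair, and $|\ell_t(K)-\lambda^*K|\le c\|v\|$.

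*Proof.* Using self-loops, we may restrict to paths of length exactly $K$. By Lemma 4.2 without guards, we may restrict to $B$-flat paths. Let $C$ have the largest slope among the iterated closed paths $C_i$, and let $k$ and $k_i$ be the lengths of $C$ and $C_i$. Exchanging $k$ copies of another $C_i$ for $k_i$ copies of $C$ preserves the length and does not decrease the weight.

So the maximum is attained by a path $\sigma C^j\sigma'$, with $(\sigma,C,\sigma')$ in a computable finite set. Its weight is $a+\lambda K$, where $\lambda\le\lambda^*$ is the slope of $C$. Let $N$ be a common multiple of the lengths of these $C$ that exceeds the lengths of all the $\sigma\sigma'$. Whether a triple yields a path of length $K$ then depends only on the class of $K$.

The upper estimate on $\ell_t(K)$ follows. For the lower estimate, go from $t$ to a simple cycle of slope $\lambda^*$ and iterate that cycle. ∎

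A *short atom* is a condition
$$a+\sum_in_ib_i\ge0\ \wedge\ \bigwedge_i|n_ib_i|\le c\|v\|,$$
where $a$ and the $b_i$ are forms and the $n_i$ are variables over $\mathbb N$. The sum may be empty. A *short formula* is built from short atoms and Presburger constraints on the integer variables, using $\wedge$, $\vee$ and existential quantification over $\mathbb N$.

**Theorem 4.4.** For every pcTMG and every marking $m$ of a cut, one can compute a short formula $\psi_m(v,n)$ that holds exactly when some run under $v$ fires $E_n$.

*Proof.* By Lemma 4.1, it suffices to express that one given frontier event has a witness. By a disjunction over the simple cycle that realises $\lambda^*$, we may treat $\lambda^*$ as a rational form.

*A guarded graph.* Its vertices are the pairs of a transition and an $N$-class, together with a start vertex for the frontier event. Its arcs are the steps from an event to a predecessor. A step from $t$ through $\pi$ has length $m(\pi)$ and weight $u_t$, and is omitted if $u_t=\infty$. The class of $K$ determines that of $K+m(\pi)$, so this is well defined. At every vertex except the start, the guards express $Y\ge\ell_t(K)$ as in Lemma 4.3. Paths start with $K=-1$ and $Y=0$.

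The *body* of a witness is the witness without its last step. Call a witness *minimal* if no proper prefix of it is a witness. The body of a minimal witness is a valid path, and it satisfies $0\le Y-\ell_t(K)<\Delta$ after the start.

Flatten such a body by Lemma 4.2. The new path ends at the same event. Indices do not increase along it, so it never meets $\bot$. With the old last step, it is again a witness. Take its shortest prefix that is a witness. This is a minimal witness whose body is $2B$-flat.

We can therefore take a finite disjunction over bodies $\sigma_0C_1^{n_1+1}\sigma_1\cdots C_h^{n_h+1}\sigma_h$ with unknown $n_i\in\mathbb N$. Let $k_i$ be the length of $C_i$, and let $b_i$ be its weight minus $k_i\lambda^*$. By minimality and Lemma 4.3, $|Y-\lambda^*K|\le c\|v\|$ along the body. So we may require
$$|n_ib_i|\le2c\|v\|\qquad\text{for all }i. \tag{7}$$

*The guards.* A guard is affine in the number of iterations of $C_i$. It is thus enough to impose the guards on the $\sigma_i$, and on the first and last copy of each $C_i$. At each of these finitely many positions, for some $j$, the depth is a constant plus $M=\sum_{i\le j}k_in_i$. A guard with coefficient $\lambda$ then reads
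$$a+\sum_{i\le j}n_ib_i+Mb\ge0,\qquad\text{where }b=\lambda^*-\lambda\ge0 \tag{8}$$
and $a$ is a rational form.

*The last step.* Let the body end at transition $t$ with values $(K,Y)$. We require $K<x_t$, so that the body consists of events. We take a disjunction over the last place $\pi$, from $t'$ to $t$, and over two cases.

- If $K+m(\pi)<x_{t'}$, we require $Y+u_t\ge\ell_{t'}(K+m(\pi))+\Delta$.
- If $K+m(\pi)\ge x_{t'}$, we require $Y+u_t\ge\theta_n$. Here $n-K$ has finitely many possible values. We split according to this value and to the classes that occur in (6).

If $u_t=\infty$, the required inequality is true. Otherwise it is a conjunction of conditions of type (8).

*The product $Mb$.* Choose $c'$ so that (7) implies $|a|+\sum_i|n_ib_i|+b\le c'\|v\|$. Under (7), condition (8) is equivalent to
$$\exists n'\le M:\quad n'b\le c'\|v\|\ \wedge\ a+\sum_{i\le j}n_ib_i+n'b\ge0.$$
Indeed, this implies (8) because $b\ge0$. Conversely, if $Mb\le c'\|v\|$, take $n'=M$. Otherwise take the largest $n'$ with $n'b\le c'\|v\|$. Then $n'b>c'\|v\|-b$, which suffices. Clearing denominators gives a short formula. ∎

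## 5. Restricting to two integer parameters

*One-parametric Presburger arithmetic* extends the first-order theory of $(\mathbb Z,0,1,+,\le)$ with multiplication by one distinguished variable $\zeta$, which is never quantified. We use two known facts about it.

- It is decidable whether a formula holds for some integer values of $\zeta$ and of its other free variables [5, 16].
- Quantifiers can be eliminated effectively if the functions $x\mapsto\lfloor x/|P(\zeta)|\rfloor$, for $P\in\mathbb Z[\zeta]$, are added to the language [16, Theorem 2].

A *piecewise description* of a relation between $p$, $q$ and further integer variables consists of a partition of $\mathbb N^2$ into finitely many Presburger-definable cells and, for each cell, a form $f$ and a one-parametric formula. On that cell, the formula must define the relation when $\zeta=f(p,q)$.

Complements are computed cell by cell. Emptiness is decided by conjoining the definition of the cell and the equation $\zeta=f(p,q)$. So emptiness and universality are decidable for such descriptions, and their formulas can be made quantifier-free.

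With uniform costs and rate $w$, Lemma 4.1 shows that the cheapest run firing $E_n$, if there is one, has cost
$$F_m(v,n)=\sum_t\mathrm{cost}(t)\,(x_t^0+n)+w\,\theta_n.$$
By (6) and Lemma 4.3, this is explicit. For a suitable $N$, on each $N$-class of $n$ it is the maximum of finitely many expressions $a+\lambda n$, with rational forms $a$ and $\lambda$.

**Theorem 5.1.** Consider a pcTMG with uniform costs and at most two parameters, ranging over $\mathbb N$.

1. Bounded synthesis and optimal synthesis are solvable: their sets of valuations have computable piecewise descriptions, and the least cost is computable. In particular, the existential problem is decidable.
2. The optimal cost function is
$$\mathrm{opt}(v)=\min_{m\in\mathsf{Goal}}F_m\big(v,n_m(v)\big),$$
where the graph of each partial function $n_m$ has a computable piecewise description. Undefined terms count as $+\infty$.
3. With one parameter $p$, one can compute $N$ and an expression for $\mathrm{opt}$ on each $N$-class. This expression is either $+\infty$ or a polynomial in $p$ of degree at most two.

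*Proof.* Let $\mathcal B$ be the finite set of forms that multiply a variable in some $\psi_m$ with $m\in\mathsf{Goal}$. Suppose that two forms $b,b'\in\mathcal B$ have linearly independent linear parts. Then $p$ and $q$ are affine functions of $b$ and $b'$, so
$$\|v\|\le c\big(1+\max(|b|,|b'|)\big).$$
Choose one $c\ge1$ for all such pairs, and put $\delta=1/(2c)$. Call $b$ *small* at $v$ if $|b|<\delta\|v\|$. When $\|v\|\ge1/\delta$, the linear parts of all small forms are then collinear.

Make each of the finitely many valuations with $\|v\|<1/\delta$ a cell of its own. On such a cell every form is a constant. Group the other valuations by their set of small forms. On each of these cells there is a form $f$ such that every small form is $\alpha f+\beta$, with integers $\alpha$ and $\beta$.

Consider a product $n_ib_i$ in a short atom with constant $c'$. If $b_i$ is small, the product is $\alpha\zeta n_i+\beta n_i$, where $\zeta=f$. If $b_i$ is not small, the atom forces $n_i\le c'/\delta$. A finite disjunction over the value of $n_i$ then makes the product linear in $p$ and $q$. This gives piecewise descriptions of all the $\psi_m$, with the same cells and the same forms $f$. We conjoin the linear conditions $l_t\le u_t$.

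*Item 1.* The condition $F_m(v,n)\le c_{\max}$ is Presburger-definable. This is clear if $w=0$. If $w\ge1$, note that $\theta_n\ge nl_t$ for every $t$, and that $l_t$ is an integer. So the condition implies that either $n\le c_{\max}$ or all the $l_t$ are $0$. The first case splits into finitely many linear conditions on $v$. In the second case, $\theta_n=0$. Bounded synthesis is thus solved by
$$\bigvee_{m\in\mathsf{Goal}}\exists n:\ \psi_m(v,n)\wedge F_m(v,n)\le c_{\max}.$$
For optimal synthesis, first decide whether some $\psi_m$ is satisfiable. If so, try $c_{\max}=0,1,2,\dots$ until the set above is non-empty. The values of $F_m$ are natural numbers, so this finds the least cost and its valuations.

*Item 2.* The cuts $E_n$ increase with $n$, so $F_m$ is non-decreasing in $n$. Let $n_m(v)$ be the least $n$ that satisfies $\psi_m(v,n)$. Its graph is first-order definable from $\psi_m$ on each cell.

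*Item 3.* With one parameter, decrease $\delta$ so that only constant forms are small when $\|v\|\ge1/\delta$. The variable $\zeta$ is then not needed, and $n_m$ is Presburger-definable. Hence, for large $p$ in each residue class modulo a computable number, $n_m$ is undefined or is a computable affine function of $p$. After refining the classes, $\mathrm{opt}(p)$ is $+\infty$ or a minimum of maxima of finitely many polynomials of degree at most two. Beyond a computable threshold, it coincides with one of these polynomials. ∎

**Example 5.2.** Example 3.3 shows that, with two parameters, the set of solutions need not be Presburger-definable. In particular, it need not be the set of integer points of a finite union of rational polyhedra.

Degree two is needed in item 3. Apply Proposition 3.2 to the ladder $K=p$, with $c=2$, and take the cost rate $1$. The goal is reachable for every $p\in\mathbb N$. Every run to it fires some $d_\gamma$ at least $p$ times, and each firing takes at least $H\ge p$ time units. So $p^2\le\mathrm{opt}(p)<\infty$.

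The same argument gives a result for a parameter that is not an integer.

**Proposition 5.3.** For pcTMGs with one rational parameter, it is decidable whether $\mathsf{Goal}$ is reachable under some valuation.

*Proof.* Two linearly independent forms in $p$ span all forms. For a suitable $\delta$, they are therefore never both small. Group the valuations by their set of small forms. In each group, the small forms are rational multiples of one non-zero form $f$. Treat the root of $f$, if there is one, separately, and split the remaining valuations according to the sign of $f$.

Remove the products with non-small forms as before. Then divide every inequality involving forms by $|f|$, and use the variables $\xi_0=1/|f|$ and $\xi_1=p/|f|$. These range over the rational solutions of one linear equation, with $\xi_0>0$ and $\xi_1\ge0$. Every form becomes linear in $\xi_0$ and $\xi_1$, and every small form becomes a constant. What remains is an existential formula of linear arithmetic with integer and rational variables, whose satisfiability is decidable. ∎

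## 6. Conclusion

For live, strongly connected time marked graphs with uniform costs, exact synthesis is possible with two unbounded integer parameters, and the optimal cost can be computed as a function of them. A third parameter makes plain reachability undecidable. Both results come from products of a number of rounds by a form that is small compared with the parameters. With two integer parameters, such forms have a single direction, and one-parametric arithmetic suffices. With three, they can have two independent directions, and these encode Diophantine equations. A linear cost rate of mixed sign lowers the threshold to one parameter.

We have not settled reachability with two rational parameters, nor the cost problems with non-negative linear rates and one or two integer parameters. We have also made no attempt to optimise the bound of Lemma 4.2, and the complexity of the decidable cases remains to be determined.
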